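\documentclass[manuscript,nonacm]{acmart}
\usepackage{amsmath}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ce}[1]{\lceil #1\rceil}

\begin{document}

\title{Fair Clustering with Many Sensitive Groups: A Sharp Threshold at Half an Individual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clustering is widely used to organize decisions about people, and fairness often requires that each cluster contain a minimum share of each sensitive group. When the groups are numerous, existing approximation algorithms either take exponential time or may miss a quota by about one individual, which can remove a small group from a cluster. In this article, we determine how much of this violation is unavoidable. We study $k$-median with any number of disjoint groups and arbitrary lower quotas that together reserve at most half of a cluster. For every $\varepsilon>0$, we give a quasi-polynomial-time algorithm that misses each quota by at most $1/2+\varepsilon$ individuals, at an expected cost of $O(\log k)$ times the best exactly fair cost. The running time has no exponential dependence on the number of groups. In contrast, for every fixed violation below $1/2$ and every $c<1/2$, an $n^c$-approximation in quasi-polynomial time would put NP in quasi-polynomial time. Finally, we discuss the limits of the result and the questions it leaves open.
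\end{abstract}

\keywords{Machine Learning Fairness, Fair Clustering, Disparate Impact, Approximation Algorithms}

\maketitle

\section{Introduction}
\label{sec:1}

Clusters of applicants, customers or students often decide who receives an offer or a service. If a sensitive group is missing from some clusters, these decisions can have a disparate impact on it. In-processing methods address this risk by placing fairness inside the optimization problem~\cite{wan}. Chierichetti et al.~\cite{chierichetti} did so for clustering with two groups, and later work made their approach scalable~\cite{backurs} and gave each of several groups its own quota~\cite{bera,bercea}. The survey of Wan et al.~\cite{wan} lists multiple sensitive attributes among the main open challenges. Fairness for each attribute does not imply fairness for their intersections~\cite{kearns}, and the number $\ell$ of intersections grows exponentially with the number of attributes.

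The existing algorithms handle a large $\ell$ in three ways. First, they may violate the quotas. Bera et al.~\cite{bera} and Bercea et al.~\cite{bercea} round a linear program and obtain constant approximation ratios. The latter keep every group count within one individual of a fair fractional solution. Recent work improves the ratios but does not reduce this error~\cite{cheng}. Second, they may spend exponential time. Exact fairness is possible with a constant ratio in time exponential in $k$~\cite{bfs}, or with ratio $O(\log k)$ in time $n^{O(\ell)}$~\cite{dai}. Third, they may replace the quotas by a single bound on the ratio between any two groups~\cite{pairwise}. For that model, Vakilian~\cite{vakilian} obtains ratio $O(\log k)$ by summarizing all groups in a small state, and asks whether group-specific quotas admit such a summary. On the negative side, small violations are hard to achieve under a fixed cost budget~\cite{esmaeili}, and exact fairness is hard to approximate when groups overlap~\cite{pairwise}.

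These results leave open how small the violation can be when there are many disjoint groups. We show that, for lower quotas summing to at most $1/2$, the threshold in quasi-polynomial time is half an individual. Above it, a summary of polylogarithmic size represents all groups, and the ratio $O(\log k)$ of~\cite{dai} is retained. Below it, even a polynomial ratio is out of reach. To our knowledge, this is the first algorithm with a polylogarithmic ratio and violation bounded away from one that avoids exponential dependence on both $k$ and $\ell$. The lower bound applies to the general model with lower and upper quotas. The algorithm does not cover upper quotas.

Section~\ref{sec:2} defines the problem and states the theorem. Sections~\ref{sec:3} and~\ref{sec:4} prove its two parts. Section~\ref{sec:5} discusses the result, Section~\ref{sec:6} lists research challenges, and Section~\ref{sec:7} concludes.

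\section{Fairness in Clustering}
\label{sec:2}

This section presents the clustering problem, the measurement of unfairness, and the main result. Table~\ref{tab:symbols} collects the notation.

\begin{table}[h]
\centering
\caption{Notation.}
\label{tab:symbols}
\begin{tabular}{l|l}\toprule
\textbf{Symbol} & \textbf{Definition}\\ \midrule
$n,\ k,\ \ell$ & Numbers of individuals, clusters and protected groups.\\
$P_j,\ \alpha_j$ & Group $j$ and its quota.\\
$\lambda$ & Permitted additive violation.\\
$\OPT$ & Minimum cost of an exactly fair clustering.\\
$[x]_+$ & $\max\{x,0\}$.\\
$\|x\|$ & Distance from the real number $x$ to the nearest integer.\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Fairness Problem}

The input consists of an integer $k$ and $n$ individuals in a metric space, where several individuals may share a location. They are partitioned into protected groups $P_1,\dots,P_\ell$ and a possibly empty group $P_0$ without a quota. Each protected group has a rational quota $\alpha_j>0$, and
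\begin{equation}
\textstyle\sum_j\alpha_j\le 1/2. \label{eq:half}
\end{equation}
A clustering opens at most $k$ centers at locations of individuals and assigns every individual to a center. Its cost is the total distance between the individuals and their centers.

\subsection{Fairness Measurements}

A clustering is \emph{$\lambda$-fair} if every cluster $U$ satisfies
\[
|U\cap P_j|\ge\alpha_j|U|-\lambda\qquad(j=1,\dots,\ell).
\]
The case $\lambda=0$ is the minority protection constraint of~\cite{bera}. We assume that a $0$-fair clustering exists, so $\ell\le n$. A \emph{$(\rho,\lambda)$-approximation} returns a $\lambda$-fair clustering of cost at most $\rho\cdot\OPT$.

For example, suppose that one combination of race, gender and age has a quota of $2\%$. In a cluster of 45 people it is owed $0.9$ individuals. A violation of one permits the group to be absent, whereas a violation of $0.51$ does not. In general, $\lambda=1/2$ rounds each entitlement to the nearest integer, with ties rounded down.

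\subsection{Main Result}

Quasi-polynomial time means time $2^{(\log n)^{O(1)}}$. We omit factors polynomial in the input length.

\begin{theorem}
\label{thm:main}
The following hold for $k$-median with quotas satisfying~\eqref{eq:half} and an unrestricted number of groups.
\begin{itemize}
\item[(a)] For every $0<\varepsilon\le1/4$, a randomized algorithm running in time $2^{\mathrm{poly}(\log n,1/\varepsilon)}$ always returns a $(1/2+\varepsilon)$-fair clustering. Its expected cost is $O(\log k)\cdot\OPT$, with a constant independent of $\varepsilon$ and $\ell$.
\item[(b)] For all fixed $0\le\lambda<1/2$ and $0<c<1/2$, there is no quasi-polynomial-time $(n^c,\lambda)$-approximation unless every problem in NP has a quasi-polynomial-time algorithm. The same holds with randomized algorithms on both sides.
\end{itemize}
\end{theorem}

\section{Unfairness Mitigation above the Threshold}
\label{sec:3}

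We prove Theorem~\ref{thm:main}(a) in three steps. We first reduce the problem to choosing cluster sizes on a tree, following~\cite{dai,vakilian}. We then give a dynamic program that slightly overestimates the needs of all groups. Finally, we perturb an optimal solution so that it has enough slack to survive the overestimate. Throughout this section,
\[
\lambda=\tfrac12+\varepsilon,\qquad \mu=\tfrac12+\tfrac\varepsilon2,\qquad \Lambda=\lfloor\log_2n\rfloor+1 .
\]
Group $j$ is \emph{small} if $\alpha_j\le\varepsilon/32$ and \emph{large} otherwise. At most $16/\varepsilon$ groups are large. For $\nu\in[1/2,1)$, we use
\begin{equation}
\ce{x+y-\nu}\le\ce{x}+\ce{y-\nu}\quad(x,y\in\mathbb R),\qquad 0\le\ce{x-\nu}\le2x\quad(x\ge0). \label{eq:ceil}
\end{equation}

\subsection{From Clusterings to Cluster Sizes}

Run a constant-factor algorithm for unconstrained $k$-median~\cite{charikar}. Let $\sigma$ be its nearest-center assignment, and let $F$ be the set of centers that receive someone. We call these \emph{sites}. If $|F|=1$, then $\sigma$ is already $0$-fair, so assume $|F|\ge2$. Let $h_i\ge1$ be the size of the cluster at site $i$, and let $v_j(C)$ be the number of members of $P_j$ assigned to $C\subseteq F$.

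The embedding of~\cite{frt} samples, in polynomial time, a rooted tree with leaf set $F$ whose metric satisfies $d\le d_T$ and $\mathbb E[d_T]\le O(\log k)\,d$. All leaves have the same depth, and edge weights are equal within a level and halve from each level to the next. We identify a node $C$ with the set of its leaves and write $w_C$ for the weight of the edge above it. Sums over $C$ exclude the root.

A \emph{size vector} is a vector $H\in\mathbb Z_{\ge0}^F$ with sum $n$. Writing $H(C)=\sum_{i\in C}H_i$, the minimum cost of transporting $H$ to $H'$ on the tree is
\[
\mathrm{Tr}(H,H')=\textstyle\sum_Cw_C|H(C)-H'(C)|.
\]
The \emph{need} of a node for group $j$ at violation $\nu$ is $N_j^\nu(H,C)=\sum_{i\in C}\ce{\alpha_jH_i-\nu}$.

Move each cluster of an optimal $0$-fair solution to the site nearest to its center. Unions of $0$-fair clusters are $0$-fair, so this gives a $0$-fair assignment $\sigma^*$. By the triangle inequality, $\sum_pd(\sigma(p),\sigma^*(p))\le2\,\OPT+2\,\mathrm{cost}(\sigma)$. Hence $W=\sum_pd_T(\sigma(p),\sigma^*(p))$ has expectation $O(\log k)\cdot\OPT$. Let $H^*$ be the size vector of $\sigma^*$ and put $N_j^*(C)=N_j^0(H^*,C)$. Counting the individuals that cross each edge gives
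\begin{equation}
\mathrm{Tr}(h,H^*)\le W,\qquad \sum_Cw_C\sum_j[N_j^*(C)-v_j(C)]_+\le W,\qquad N_j^*(F)\le v_j(F). \label{eq:opt}
\end{equation}

For a size vector $H$ and a table of numbers $R_j(C)$, define
\[
\Phi(H,R)=\mathrm{Tr}(h,H)+\sum_Cw_C\sum_j[R_j(C)-v_j(C)]_+
\]
if $R_j(F)\le v_j(F)$ for all $j$, and $\Phi(H,R)=\infty$ otherwise.

\begin{lemma}
\label{lem:repair}
Suppose that $\Phi(H,R)<\infty$ and $R_j(C)\ge N_j^\lambda(H,C)$ for all $j,C$. Then a $\lambda$-fair clustering of cost at most $\mathrm{cost}(\sigma)+8\Phi(H,R)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Create $\ce{\alpha_jH_i-\lambda}$ seats for group $j$ at site $i$. By~\eqref{eq:half} and~\eqref{eq:ceil}, site $i$ has at most $H_i$ seats. Match seats to members of their group greedily from the leaves upward. Exactly $[N_j^\lambda(H,C)-v_j(C)]_+$ seats of group $j$ remain unmatched within $C$, and none remain at the root. A seat unmatched within $C$ and matched within its parent costs at most $4w_C$. The cost $M$ of these moves is therefore at most four times the second term of $\Phi$.

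Let $h'$ be the resulting size vector. A site with $h_i'>H_i$ has at least $h_i'-H_i$ unseated individuals. We can thus reach $H$ by moving only unseated individuals, at cost $\mathrm{Tr}(h',H)\le M+\mathrm{Tr}(h,H)$. The total movement is at most $8\Phi(H,R)$, and $d\le d_T$.
\end{proof}

\subsection{Summarizing All Groups at Once}

Recording every need in a dynamic program takes $n^{O(\ell)}$ states. We record a small weighted sample of the sites whose sizes change, using the merge-and-halve technique~\cite{matousek,agarwal}. For a small group, let
\[
m_j(H,C)=\bigl|\{i\in C:\alpha_j|H_i-h_i|>\varepsilon/8\}\bigr| ,
\]
and let $m_j(H,C)=0$ for a large group.

\begin{lemma}
\label{lem:dp}
For every $\delta\in(0,1)$, one can associate a table $R^H$ with each size vector $H$ so that
\begin{equation}
N_j^\lambda(H,C)\le R_j^H(C)\le N_j^\mu(H,C)+\lfloor2\delta\,m_j(H,C)\rfloor \label{eq:sandwich}
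\end{equation}
for all $j,C$, and $\Phi(H,R^H)$ can be minimized in time $2^{\mathrm{poly}(\log n,1/\delta,1/\varepsilon)}$.
\end{lemma}

\begin{proof}
For large groups, we record $R_j^H(C)=N_j^\lambda(H,C)$ exactly. Consider the small groups. Site $i$ has \emph{level} $b$ if $2^b\le|H_i-h_i|<2^{b+1}$, and has no level if $H_i=h_i$. Level $b$ is \emph{relevant} to $j$ if $\alpha_j2^b>\varepsilon/8$. Define
\[
B_{ij}=\ce{\alpha_jh_i-\lambda+\varepsilon/4},\qquad
S_{ij}=\begin{cases}\ce{\alpha_jH_i-\lambda}&\text{if $i$ has a level relevant to $j$,}\\ B_{ij}&\text{otherwise.}\end{cases}
\]
In the second case $\alpha_j|H_i-h_i|\le\varepsilon/4$. So in both cases
\begin{equation}
\ce{\alpha_jH_i-\lambda}\le S_{ij}\le\ce{\alpha_jH_i-\mu}. \label{eq:S}
\end{equation}
Put $e_j(i,H_i)=\ce{\alpha_jH_i-\lambda}-B_{ij}-\alpha_j(H_i-h_i)$, which lies in $[-2,2]$. Then
\begin{equation}
\sum_{i\in C}S_{ij}=\sum_{i\in C}B_{ij}+\sum_{b\text{ relevant to }j}\ \sum_{i\in C\text{ of level }b}\bigl(\alpha_j(H_i-h_i)+e_j(i,H_i)\bigr). \label{eq:split}
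\end{equation}
The first sum on the right does not depend on $H$. We record the sum of $H_i-h_i$ for each level. It remains to estimate the sums of $e_j$.

For each level, keep a list of items $(i,H_i)$, each with initial weight one. Let $s=\ce{8\Lambda^2\ln(4n)/\delta^2}$. Two lists are merged by taking their union and then \emph{halving} as long as possible. A halving takes $2s$ items of equal weight $2^r$, keeps $s$ of them, and doubles their weights.

If we pair the $2s$ items and keep a random item from each pair, Hoeffding's inequality shows that, with probability at least $1/2$, every weighted sum of $e_j$ changes by at most $2^r\sqrt{32s\ln(4n)}$. We find such a choice by exhaustive search, breaking all ties by a fixed rule. A list representing $m$ sites has total weight $m$ and has undergone at most $m/(s2^{r+1})$ halvings at weight $2^r$. Its error for every group is therefore at most $m\Lambda\sqrt{8\ln(4n)/s}\le\delta m$.

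Let $\widehat S_j(C)$ be the value of~\eqref{eq:split} computed from these lists. Let $n_j(C)\le m_j(H,C)$ be the total weight of the lists relevant to $j$. Set $R_j^H(C)=\lfloor\widehat S_j(C)+\delta n_j(C)\rfloor$. Since $\sum_{i\in C}S_{ij}$ is an integer within $\delta n_j(C)$ of $\widehat S_j(C)$, inequality~\eqref{eq:S} gives~\eqref{eq:sandwich}.

A state consists of the needs of the large groups, the $\Lambda$ sums, and at most $2s\Lambda^2$ weighted items. The number of states is $2^{\mathrm{poly}(\log n,1/\delta,1/\varepsilon)}$. The state of a node is obtained by merging those of its children in a fixed order, and it determines that node's term in $\Phi$. For every node and every prefix of its children, keep the cheapest partial size vector for each state. At the root, require $H(F)=n$ and $R_j^H(F)\le v_j(F)$ for all $j$. This computes the minimum.
\end{proof}

\subsection{Creating Slack}

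The error in~\eqref{eq:sandwich} cannot simply be paid for. An overestimate of one individual may cross a very long edge, or make the root infeasible. We will cancel it by moving random numbers of individuals between nearby sites. These moves occur only in the analysis.

Define the rounding error $\omega(x)=\ce{x-\mu}-x$. It has period one, equals $-x$ on $[0,\mu]$, and equals $1-x$ on $(\mu,1)$. In particular, $-\mu\le\omega<1-\mu<1/2$. It follows that
\begin{equation}
\ce{x-\mu}+\ce{-x-\mu}\le0,\quad\text{with value $-1$ if }x\bmod1\in[1-\mu,\mu]. \label{eq:pair}
\end{equation}

\begin{lemma}
\label{lem:saw}
Let $0<\alpha\le\varepsilon/32$, and let $u$ be uniform on $\{0,\dots,a\}$, where $\alpha a>\mu$. Then $\mathbb E[\omega(\alpha u)]\le-\varepsilon/8$ and $\Pr[\alpha u\bmod1\in[1-\mu,\mu]]\ge\varepsilon/4$.
\end{lemma}

\begin{proof}
Put $x=\alpha(a+1)>\mu$. The integral of $\omega$ over $[0,y]$ is nonpositive for $y\in[0,1]$ and at most $-\varepsilon/2$ for $y\in[\mu,1]$. Hence $\int_0^x\omega\le-(\varepsilon/2)\max\{1,\lfloor x\rfloor\}\le-\varepsilon x/4$. Similarly, the set $[1-\mu,\mu]+\mathbb Z$ occupies at least $\varepsilon x/2$ of $[0,x]$.

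On $[0,x]$, the total variations of $\omega$ and of the indicator of this set are at most $4x$ and $6x$. Passing from the interval to the grid of spacing $\alpha$ therefore changes the two averages by at most $4\alpha$ and $6\alpha$.
\end{proof}

\begin{lemma}
\label{lem:slack}
There is $\delta=1/\mathrm{poly}(\log n,1/\varepsilon)$, depending only on $n$ and $\varepsilon$, such that some size vector $H$ satisfies $\Phi(H,R^H)\le38W$.
\end{lemma}

\begin{proof}
Let $\theta=2^{-14}\varepsilon^2$ and $L=\ce{10\theta^{-2}\ln n}$. Put $D_i=|H_i^*-h_i|$. In this proof, levels refer to $H^*$. A site of level $b$ is \emph{significant} for $j$ if $\alpha_j2^b>\varepsilon/32$. Thus $\alpha_jD_i>\varepsilon/32$ for significant sites, and $\alpha_jD_i\le\varepsilon/16$ for all others. A site that is significant for a small group has level at least one. Call site $i$ \emph{closed} if $H_i^*=0$ and \emph{open} otherwise.

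\smallskip\noindent\textbf{Anchors.}
Take an optimal transport $f$ from the sites with $h_i>H_i^*$ to those with $h_p<H_p^*$. Let $f_b(p)$ be the amount that $p$ receives from closed sites of level $b$. The numbers $f_{ip}/D_i$ assign these closed sites fractionally, with load at most $f_b(p)/2^b$ on $p$. By integrality of bipartite matching, we can give each of them an open \emph{anchor} $a(i)$ so that $p$ receives at most $\ce{f_b(p)/2^b}$ sites and the total distance does not increase. Summing over the levels,
\begin{equation}
\textstyle\sum_{i\text{ closed}}D_i\,d_T(i,a(i))\le2W. \label{eq:anchor}
\end{equation}
An open site is its own anchor. A \emph{class} consists of all closed sites with a given level $b\ge1$ and a given anchor. It is \emph{crowded} if it has at least $2L$ members.

For a node $C$, let $X(C)$ be the sum of $D_i$ over the closed sites $i$ for which exactly one of $i,a(i)$ lies in $C$. If $C$ consists of a single open site $i$, add $D_i$ as well. By~\eqref{eq:opt} and~\eqref{eq:anchor},
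\begin{equation}
\textstyle\sum_Cw_CX(C)\le3W. \label{eq:X}
\end{equation}

\smallskip\noindent\textbf{Stage 1: reopening sites.}
Independently \emph{reopen} each member $i$ of a crowded class with probability $1/2$. A reopened site of level $b$ takes $u_i$ units of size from its anchor. With probability $\varepsilon/32$, the number $u_i$ is uniform on $\{0,\dots,2^{b-1}\}$, and otherwise $u_i=1$. Put $u_i=0$ if $i$ is not reopened, and let $H'$ be the new size vector.

A crowded class $K$ with anchor $p$ takes at most $|K|2^{b-1}\le f_b(p)$ units, so $H_p'\ge h_p$. Consequently, every open site has $H_i'\ge1$, and every site has $|H_i'-h_i|\le D_i$.

If a member of a crowded class is significant for $j$, then
\[
\mathbb E[\omega(\alpha_ju_i)]\le-2\theta.
\]
To see this, note that $u_i=1$ gives $\omega=-\alpha_j$. For a small group, the uniform choice has mean at most $-\varepsilon/128$. This follows from Lemma~\ref{lem:saw} if $\alpha_j2^{b-1}>\mu$, and from $\omega(x)=-x$ otherwise. For a large group, the mean conditioned on reopening is at most $\varepsilon/64-(1-\varepsilon/32)\varepsilon/32\le-\varepsilon/128$. Both cases give the stated bound.

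There are at most $2n^3$ triples of a group, a crowded class and a distinct leaf set of a node. By Hoeffding's inequality, with probability at least $0.9$,
\begin{equation}
\textstyle\sum_{i\in K\cap C}\omega(\alpha_ju_i)\le-\theta|K\cap C| \label{eq:conc}
\end{equation}
whenever $K$ is crowded and significant for $j$, and $|K\cap C|\ge L$.

Fix $j$ and $C$. Let $N_j'(C)$ be the need of $C$ under $H'$, computed with violation $\mu$ at reopened sites and violation zero elsewhere. By subadditivity of the ceiling, $N_j'(C)\le N_j^*(C)+\sum_Kg_K$, where a crowded class $K$ of level $b$ with anchor $p$ contributes
\[
g_K=\sum_{i\in K\cap C}\ce{\alpha_ju_i-\mu}+\mathbf 1[p\in C]\Bigl\lceil-\alpha_j\sum_{i\in K}u_i\Bigr\rceil .
\]
Call $K$ \emph{internal} if $p\in C$ and $|K\cap C|\ge L$. If $K$ is not internal, at least $|K\cap C|$ of its members are counted in $X(C)$, and $g_K\le\alpha_j2^b|K\cap C|$ by~\eqref{eq:ceil}. If $K$ is internal, then $g_K\le\lceil\sum_{i\in K\cap C}\omega(\alpha_ju_i)\rceil$. This is nonpositive when $K$ is not significant, since then $\alpha_ju_i\le\mu$. When $K$ is significant, it is at most $-\theta|K\cap C|/2$ by~\eqref{eq:conc}. Hence
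\begin{equation}
N_j'(C)\le N_j^*(C)-G_1+\alpha_jX(C), \label{eq:stage1}
\end{equation}
where $G_1$ is $\theta/2$ times the number of sites of $C$ in significant internal classes.

\smallskip\noindent\textbf{Stage 2: exchanges within pairs.}
Order the leaves from left to right. For an open site $x$, let $Q(x)$ be its lowest ancestor with at least two leaves. Propose a pair consisting of $x$ and an adjacent leaf in $Q(x)$. Scan the proposals by increasing length, and accept each one that is disjoint from those already accepted.

The proposal of $x$ meets an accepted pair $\pi(x)$ that is no longer than it. Since all leaves have the same depth, $\pi(x)\subseteq Q(x)$. Each accepted pair equals $\pi(x)$ for at most four sites $x$. Designate an open endpoint of each pair as its \emph{donor}.

Every site $i$ of level at least one that is not in a crowded class \emph{requests} the pair $\pi(a(i))$. A pair has at most $4(1+2L\Lambda)\le12L\Lambda$ requesters. Let $a_\pi$ be the largest $D_i$ among them, or zero if there are none. Independently for each pair, set $A_\pi=2^ta_\pi$, where $\Pr[t\ge r]=4^{-r}$ for $r=0,1,\dots$.

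A pair \emph{survives} if neither endpoint was reopened. These events are independent and each has probability at least $1/2$. In a surviving pair with donor $x$, move $u$ units of size from $x$ to the other endpoint, where $u$ is uniform on $\{0,\dots,\min(A_\pi,H_x')\}$. Let $H$ be the final size vector.

Let $Y(C)$ be the sum of $A_\pi$ over the pairs with exactly one endpoint in $C$. The pair requested by a closed site $i$ has length at most $d_T(i,a(i))$. The pair requested by an open site $i$ has length at most twice the total weight of the edges above the nodes whose only leaf is $i$. So $\sum_\pi a_\pi\,\mathrm{length}(\pi)\le4W$. Since $\mathbb E[2^t]=3/2$, with probability at least $1/2$,
\begin{equation}
\textstyle\sum_Cw_CY(C)\le12W. \label{eq:Y}
\end{equation}

We now compare $N_j^\mu(H,C)$ with $N_j'(C)$. By~\eqref{eq:ceil} and~\eqref{eq:pair}, a surviving pair inside $C$ does not increase the need. Say that it \emph{gains} if it decreases the need. A pair with one endpoint in $C$ increases the need by at most $2\alpha_jA_\pi$. If $G_2$ pairs inside $C$ gain, then~\eqref{eq:stage1} yields
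\begin{equation}
N_j^\mu(H,C)\le N_j^*(C)-G_1-G_2+\alpha_j\bigl(X(C)+2Y(C)\bigr). \label{eq:stage2}
\end{equation}

Suppose that $j$ is small. Condition on Stage 1 and on all $A_\pi$, and consider a surviving pair with donor $x$ and $\alpha_jA_\pi\ge1$. If $\alpha_jH_x'>\mu$, it gains with probability at least $\varepsilon/4$, by Lemma~\ref{lem:saw} and~\eqref{eq:pair}. If $\alpha_jH_x'\le\mu$, it always gains: the donor's need drops from one to zero, and the other need does not rise.

Put $p_\pi=\Pr[\alpha_jA_\pi>\varepsilon/32]$ and $p=\sum_{\pi\subseteq C}p_\pi$. The geometric tail of $t$ gives $\Pr[\alpha_jA_\pi\ge1]\ge(\varepsilon/64)^2p_\pi$. Thus $G_2$ stochastically dominates a sum of independent Bernoulli variables with total mean $2^{-15}\varepsilon^3p$. Let $Z$ count the pairs inside $C$ with $\alpha_jA_\pi>\varepsilon/32$. By Chernoff bounds, each of
\begin{equation}
G_2\ge2^{-16}\varepsilon^3p-L,\qquad Z\le2p+L \label{eq:chernoff}
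\end{equation}
fails with probability at most $e^{-L}$. A union bound lets us fix an outcome in which~\eqref{eq:conc} and~\eqref{eq:Y} hold, and~\eqref{eq:chernoff} holds for all small $j$ and all $C$.

\smallskip\noindent\textbf{The slack covers the error.}
Let $j$ be small. A site counted by $m_j(H,C)$ is significant for $j$, or is an endpoint of a pair with $\alpha_jA_\pi>\varepsilon/32$. There are at most $2Z+32\alpha_jY(C)/\varepsilon$ such endpoints in $C$. The significant sites of $C$ are of three kinds.
\begin{itemize}
\item Sites counted in $X(C)$, and members of crowded classes that are not internal. These number at most $64\alpha_jX(C)/\varepsilon$.
\item Members of internal classes. These number $2G_1/\theta$.
\item The remaining sites. Each requests a pair inside $C$ with $p_\pi=1$, so these number at most $12L\Lambda p$.
\end{itemize}
Together with~\eqref{eq:chernoff}, this gives
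\[
m_j(H,C)\le\Gamma(1+z),\qquad z=G_1+G_2+\alpha_j\bigl(X(C)+Y(C)\bigr),
\]
for some $\Gamma=O(L^2\Lambda/\varepsilon^3)$ depending only on $n$ and $\varepsilon$. Choose $\delta=1/(4\Gamma)$. Then $\lfloor2\delta m_j(H,C)\rfloor\le\lfloor(1+z)/2\rfloor\le z$. For large groups the left side is zero. Hence~\eqref{eq:sandwich} and~\eqref{eq:stage2} give, for every group,
\[
R_j^H(C)\le N_j^*(C)+\alpha_j\bigl(2X(C)+3Y(C)\bigr).
\]
At the root $X(F)=Y(F)=0$, so $R_j^H(F)\le v_j(F)$. Moreover, $|H(C)-H^*(C)|\le X(C)+Y(C)$. By~\eqref{eq:half}, \eqref{eq:opt}, \eqref{eq:X} and~\eqref{eq:Y},
\[
\Phi(H,R^H)\le2W+\sum_Cw_C\bigl(2X(C)+\tfrac52Y(C)\bigr)\le38W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Sample the tree, apply Lemma~\ref{lem:dp} with the $\delta$ of Lemma~\ref{lem:slack}, and pass the minimizer to Lemma~\ref{lem:repair}. For every sampled tree, the output is $\lambda$-fair and costs at most $\mathrm{cost}(\sigma)+304W$. Its expected cost is $O(\log k)\cdot\OPT$.
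\end{proof}

\section{Hardness of Mitigation below the Threshold}
\label{sec:4}

Below one half, inequality~\eqref{eq:pair} reverses. For $0\le\nu<1/2$,
\begin{equation}
\ce{y-\nu}+\ce{-y-\nu}=\mathbf 1[\,\|y\|>\nu\,]. \label{eq:rigid}
\end{equation}
Two clusters whose entitlements sum to an integer can therefore never release an individual. They need an extra one when those entitlements are close to half-integers. We use this to encode parities. The auxiliary notation in this section is independent of Section~\ref{sec:3}.

\subsection{Forcing a Binary Choice}

Fix $0\le\lambda<1/2$ and put $\gamma=(1/2-\lambda)/2$ and $Q=\ce{1/\gamma}$. Let $m$ be the product of the odd positive integers up to $Q$. Set $S=\ce{mQ/\gamma}$ and $\kappa=1/\ce{2S/\gamma}$. All of these are constants.

\begin{lemma}
\label{lem:dirichlet}
If $\|s\theta\|\le1/2-\gamma$ for $s=1,\dots,S$, then $\|m\theta\|\le\gamma/2$.
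\end{lemma}

\begin{proof}
By Dirichlet's approximation theorem, there are coprime integers $p,q$ with $1\le q\le Q$ and $\xi=|q\theta-p|\le\gamma$. If $\xi>0$, then $t=\lfloor1/(2\xi)\rfloor$ satisfies $\|tq\theta\|=t\xi>1/2-\gamma$. So $tq>S$, and $\xi<Q/(2S)\le\gamma/(2m)$.

If $q$ were even, then $p$ would be odd and $\|(q/2)\theta\|\ge1/2-\xi/2>1/2-\gamma$, a contradiction. Thus $q$ divides $m$, and $\|m\theta\|\le m\xi\le\gamma/2$.
\end{proof}

\subsection{The Reduction}

We reduce from three-dimensional matching, which is NP-complete~\cite{karp}. Its input is a set $E\subseteq U_1\times U_2\times U_3$ of $N$ triples, where $|U_1|=|U_2|=|U_3|\le N$. The question is whether some triples cover every element exactly once.

\subsubsection{Parity tests}
Give the elements of each $U_r$ distinct codes of $\ce{\log_2N}$ bits. The \emph{tag} $\tau(e)\in\{0,1\}^b$ of a triple consists of its three codes followed by a final bit $1$. A \emph{test} is a vector $a\in\{0,1\}^b$ supported on one of the three code fields and the final position. There are at most $12N$ tests. Write $\chi_a(e)=(-1)^{\langle a,\tau(e)\rangle}$. For a test on field $r$, with restriction $a^{(r)}$ to that field, put
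\[
t_a=(-1)^{a_b}\sum_{u\in U_r}(-1)^{\langle a^{(r)},\,\mathrm{code}(u)\rangle},\qquad
s_a=|\{e:\chi_a(e)=-1\}|+t_a .
\]
Given $x\in\{0,1\}^E$, call $e$ \emph{short} for $a$ if $x_e+\langle a,\tau(e)\rangle$ is odd.

\begin{lemma}
\label{lem:fourier}
The vector $x$ describes a perfect matching if and only if, for every test $a$, at most $s_a$ triples are short for $a$.
\end{lemma}

\begin{proof}
The number of short triples is $|\{e:\chi_a(e)=-1\}|+\sum_ex_e\chi_a(e)$. The condition is therefore $\sum_ex_e\chi_a(e)\le t_a$. Flipping the final bit of $a$ negates both sides, so all the conditions hold exactly when all are equalities. For field $r$, these equalities say that the number of chosen triples through each code has the same Fourier coefficients as the indicator of the codes of $U_r$. This is equivalent to the two functions being equal.
\end{proof}

If some $s_a$ is negative, we reject. Otherwise we build a clustering instance.

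\subsubsection{Quotas}
Let $B$ be a large integer, fixed at the end, and put
\[
Z=B/\kappa,\qquad K=2(b+1)/\kappa,\qquad T=4BK^b,\qquad g_e=B\sum_{t=1}^b\tau_t(e)K^t .
\]
Here $K$ is even and $T/4\le g_e\le T/2$. There is a \emph{guard group} for each $s=1,\dots,S$ and a \emph{test group} for each test $a$, so $\ell\le S+12N$. Their quotas are $\alpha_j=\phi_j/Z$, where
\[
\phi_s=s,\qquad \phi_a=\frac m2+\frac1{2B}\sum_{t=1}^ba_tK^{-t}.
\]
Every $\phi_j$ lies in $[1/2,S]$, and every $\phi_jT$ is an integer. We will have $B\ge4\ell N$. Since $Z\ge8SB$, condition~\eqref{eq:half} holds.

For every real $\theta$ with $|\theta|\le B$,
\begin{equation}
\Bigl\|\phi_a(g_e+\theta)-\tfrac12\bigl(m\theta+\langle a,\tau(e)\rangle\bigr)\Bigr\|\le\frac{b+1}K=\frac\kappa2 . \label{eq:phase}
\end{equation}
Indeed, $mg_e/2$ is an integer. The terms $a_t\tau_{t'}(e)K^{t'-t}/2$ are integers for $t'>t$, sum to $\langle a,\tau(e)\rangle/2$ for $t'=t$, and sum to at most $b/K$ for $t'<t$. Finally, $|(\phi_a-m/2)\theta|\le1/K$.

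\subsubsection{Individuals}
Each triple $e$ has a \emph{block} of two sites at distance $1/Z$. Sites in different blocks are at distance one, and $k=2N$.

The first site of block $e$ has $Zg_e-B$ individuals, of whom $\lfloor\phi_jg_e\rfloor$ belong to group $j$. The second has $Z(T-g_e)-B$ individuals, of whom $\phi_jT-\lfloor\phi_jg_e\rfloor$ belong to group $j$. Everyone else belongs to $P_0$. At the second site of one fixed block, we replace $s_a$ members of $P_0$ by \emph{spare} members of test group $a$, for every $a$. Guard groups have no spares.

At least half of every site still belongs to $P_0$. The whole data set is $0$-fair, so the instance is feasible.

\subsection{Analysis of the Reduction}

\begin{lemma}
\label{lem:yes}
If there is a perfect matching, then $\OPT\le4\ell N$.
\end{lemma}

\begin{proof}
Let $x$ describe the matching and open a center at every site. For block $e$, put $y_j=\phi_j(g_e+x_e)$. Reassign individuals within the block so that its first cluster has size $Z(g_e+x_e)-B$ and exactly the $\ce{y_j-\phi_j\kappa}$ members of group $j$ that it needs. This moves at most $Z+2\ell(S+1)$ individuals and costs at most two.

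The second cluster needs $\phi_jT+\ce{-y_j-\phi_j\kappa}$ members of group $j$. Not counting spares, it lacks at most one, and it lacks none if $\|y_j\|\le\phi_j\kappa$. By~\eqref{eq:phase}, it can lack a member only of a test group for which $e$ is short. Lemma~\ref{lem:fourier} shows that there are enough spares. Swap each required spare with a member of $P_0$, at cost at most two. The total cost is at most $2N+2\ell N$.
\end{proof}

\begin{lemma}
\label{lem:no}
If some $\lambda$-fair clustering costs less than $B$, then there is a perfect matching.
\end{lemma}

\begin{proof}
Every site has at least $ZB$ individuals, so it must host a center. As $k=2N$, it hosts exactly one. Fewer than $ZB$ individuals change sites, and fewer than $B$ change blocks. The first cluster of block $e$ therefore has size $Z(g_e+\theta_e)-B$ for some $|\theta_e|\le B$, and the second has size at least $Z(T-g_e-\theta_e)-2B$.

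We have $\lambda+2\phi_j\kappa\le1/2-\gamma$. By~\eqref{eq:rigid}, these two clusters contain at least
\[
\phi_jT+\mathbf 1\bigl[\|\phi_j(g_e+\theta_e)\|>1/2-\gamma\bigr]
\]
members of group $j$. Guard groups have no spares, so $\|s\theta_e\|\le1/2-\gamma$ for all $e$ and all $s\le S$. By Lemma~\ref{lem:dirichlet}, $m\theta_e$ is within $\gamma/2$ of an integer. Let $x_e$ be the parity of that integer.

If $e$ is short for $a$, then~\eqref{eq:phase} gives $\|\phi_a(g_e+\theta_e)\|\ge1/2-\gamma/4-\kappa/2>1/2-\gamma$. Block $e$ then holds an extra member of group $a$. At most $s_a$ blocks can do so, and Lemma~\ref{lem:fourier} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\xi=1/2-c$, $M=4\ell NK^b/\kappa$ and $B=M^{\ce{1/\xi}}$. Since $b$ and $K$ are $O(\log N)$, the instance has size $N^{O(\log\log N)}$ and can be built in that time. Moreover, $n\le NZT\le B^{2+\xi}$ and $4\ell N\le B^\xi$.

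If there is a perfect matching, Lemma~\ref{lem:yes} shows that an $(n^c,\lambda)$-approximation returns a clustering of cost at most
\[
B^{(2+\xi)(1/2-\xi)+\xi}\le B^{1-\xi/2}<B .
\]
Otherwise, Lemma~\ref{lem:no} shows that the cost is at least $B$. A quasi-polynomial-time approximation would thus decide three-dimensional matching in quasi-polynomial time. For a guarantee in expectation, apply Markov's inequality.
\end{proof}

\section{Discussions}
\label{sec:5}

Both parts of the theorem come from the same operation, which is moving individuals between two clusters. Above one half, this never raises their combined need beyond its exact value, and a sufficiently large random move lowers it for each small group with probability $\Omega(\varepsilon)$. A solution that changes many cluster sizes can therefore afford to create slack for all groups together, so approximate counts suffice. Below one half, the same operation can raise the need without ever lowering it, and the groups can enforce an NP-hard system of exact equations.

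The choice of centers and the tree embedding are taken from~\cite{bera,bercea,dai}. Charging the deficits of subtrees is close to the surrogate cost of~\cite{vakilian}, and the lists in Lemma~\ref{lem:dp} are mergeable summaries~\cite{matousek,agarwal}. The new steps are the use of these lists as states for all groups, the perturbation that cancels their error, and the parity reduction. For the quotas studied here, they answer the question of~\cite{vakilian} in a quantitative form: a small summary suffices above violation one half, and no efficient method is expected below it.

The result is a statement about complexity. The exponent in our running time is large, so LP rounding remains the practical choice when a violation of one individual is acceptable.

\section{Research Challenges}
\label{sec:6}

Several questions are not settled by our proofs.

\textbf{General Quotas.} The algorithm uses~\eqref{eq:half} to fit all seats into a cluster, and reopening sites can harm upper quotas. For arbitrary lower and upper quotas, we prove only that the threshold is at least one half.

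\textbf{Polynomial Time.} We do not know whether violation $1/2+\varepsilon$ is achievable with a polylogarithmic ratio in polynomial time. The boundary case $\lambda=1/2$ is also open.

\textbf{Constant Ratios.} The tree embedding is the only step that loses more than a constant factor. It remains open whether this loss can be avoided above the threshold.

\section{Conclusions}
\label{sec:7}

We have located the violation threshold for fair $k$-median with many disjoint groups and lower quotas summing to at most one half. A violation slightly above half an individual permits an $O(\log k)$-approximation in quasi-polynomial time for any number of groups. Any fixed violation below it rules out every ratio $n^c$ with $c<1/2$, unless NP has quasi-polynomial-time algorithms.

\end{document}
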